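\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Generic Finite Switching in Hyperbolic Optimal Control]{Generic Finite Switching in Hyperbolic Mixed-Integer Optimal Control with Visible Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
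\keywords{Mixed-Integer Optimal Control; Hyperbolic PDEs; Bang-Bang Controls; Genericity}

\begin{document}

\begin{abstract}
We show that the relaxation of a class of switching control problems for semilinear hyperbolic systems in one space dimension generically needs no rounding. We assume constant, distinct, nonzero speeds, an invertible boundary matrix, piecewise Lipschitz data and uniformly bounded states. We also assume that the modes are visible, meaning that they differ in the singular waves they emit at the boundary or at the jumps of the state. Then, for an open and dense set of terminal targets in the space of regulated functions with the supremum norm, every relaxed optimal control is integer valued and switches finitely often. The numbers of equations and modes and the time horizon are arbitrary. The conclusion can fail without visibility, and it can fail in the $BV$ norm. For a $BV$ target perturbed by a Brownian path, all relaxed optimal controls are almost surely integer valued. We verify the hypotheses for the Jin--Xin model of flux switching with discontinuous data and a fixed relaxation parameter.
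\end{abstract}

\maketitle

\section{Introduction}
Valves, gates and speed limit signs have finitely many positions, and they act on flows governed by hyperbolic partial differential equations (PDEs). A schedule for such a device is usable only if it changes position finitely often. Optimizing over these schedules is a \emph{mixed-integer optimal control problem}.

A standard method replaces the discrete decision by convex weights, solves this relaxed problem, and rounds the result. The rounding error tends to zero with the grid size. This is proved in \cite{SBD} for ordinary differential equations (ODEs), in \cite{HS,MK} for semilinear evolution equations, and by Hante \cite{H} for semilinear hyperbolic systems with discontinuous data. These results produce minimizing sequences, in which the number of switches may tend to infinity. They do not say whether an optimal schedule exists. In the computations of \cite{H}, however, the relaxed optimal controls were already of bang-bang type with few switches, for several initial data and targets. That paper ends by calling for a study of the structure of optimal controls in hyperbolic problems. We take up this question.

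Earlier results on existence and structure are of three kinds. First, one may impose a bound on the number of switches as a constraint, as in \cite{GHPS}. This changes the problem.

Second, the bang-bang property can follow from a special form of the cost. Examples are bilinear parabolic problems with monotone costs \cite{Ma} and flux optimization at a traffic junction \cite{CS}. There is no general principle of this kind for hyperbolic equations, as \cite{GL} shows for the wave equation.

Third, one may study generic problems. Generic existence without convexity holds when the integrand is perturbed \cite{Z}, and generic minimizers are bang-bang when a linear functional of the control is added to the cost \cite{DW}. These perturbations act on the control directly, and the controls obtained are merely measurable. For ODEs, extremals with infinitely many switches can be structurally stable \cite{K}. For generic single-input systems, extremal controls are known to be smooth outside a countable set \cite{BS}.

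Our main result, Theorem~\ref{thm:main}, is that a perturbation of the \emph{terminal target alone} removes both fractional arcs and accumulation of switches. For an open and dense set of targets, in the regulated functions with the supremum norm, every relaxed minimizer is an integer control with finitely many switches. Hence the mixed-integer problem has a solution, and the relaxed problem has exactly the same solutions. We assume constant distinct speeds, an invertible boundary matrix, piecewise Lipschitz data and bounded states (Hypothesis~\ref{hyp:reg}), and a visibility condition (Hypothesis~\ref{hyp:vis}). To our knowledge, no generic finite switching theorem was known for these problems. The corresponding statement for ODEs is false (Proposition~\ref{prop:sharp}).

The mechanism is the lack of regularity that \cite{H} had to overcome. A switched source is usually incompatible with the boundary conditions and with the jumps of the state. At these places it emits waves, which carry a record of the control to the final time. Visibility means that different modes leave different records. The derivatives of the switching functions then contain point values of the target. A related boundary effect underlies the controllability of the bilinear wave equation \cite{B}.

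Reflections superpose the records of different times, so the terminal state need not determine the control. We therefore work backward in time with two perturbations of the target. A small steep triangular wave makes the optimal control unique on a further time interval. A still smaller square wave then makes it nondegenerate there, in a way that survives all later steps. These perturbations are a form of dither \cite{ZS}. Our second order conditions adapt ideas of Goh \cite{G} and of Agrachev and Gamkrelidze \cite{AG}.

Section~\ref{sec:problem} states the problem and the hypotheses. Section~\ref{sec:estimates} contains the estimates on the switching functions, and Section~\ref{sec:generic} the optimality conditions and the main results. Section~\ref{sec:example} treats the flux switching example of \cite{H}, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation and the Visibility Condition}\label{sec:problem}
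Let $\Omega=[0,T]\times[0,L]$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. For $z\colon\Omega\to\RR^n$, let $z_i^\inn(t)$ be the trace of $z_i$ at its inflow end, which is $x=0$ if $\lambda_i>0$ and $x=L$ if $\lambda_i<0$. Let $z_i^\out(t)$ be the trace at the other end. We consider
\begin{equation}\label{eq:state}
y_t+\Lambda y_x=\sum_{j=1}^M\beta_j(t)f_j(y),\qquad y^\inn=Gy^\out+d,\qquad y(0,\cdot)=\bar y,
\end{equation}
with solutions understood along characteristics, as in \cite{H}.

The set $\Bc$ of \emph{relaxed controls} consists of the measurable $\beta\colon[0,T]\to[0,1]^M$ with $\sum_j\beta_j=1$, up to null sets. An \emph{integer control} takes values in the unit vectors $e_1,\dots,e_M$. The metric
\[
\rho(\beta,\tilde\beta)=\max_{t\in[0,T]}\Big|\int_0^t(\tilde\beta-\beta)\,ds\Big|
\]
induces the weak-$*$ topology on $\Bc$, so $\Bc$ is compact.

Let $\Rc$ be the Banach space of regulated functions, that is, the closure of the step functions in $L^\infty(0,L;\RR^n)$. Its elements have one-sided limits everywhere. It contains the piecewise $W^{1,1}$ functions used in \cite{H} as a dense subspace. For $w\in\Rc$ the cost is
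\begin{equation}\label{eq:cost}
J_w(\beta)=\int_0^L g(y^\beta(T,x))-w(x)\cdot y^\beta(T,x)\,dx.
\end{equation}
We call $w$ the \emph{target}, since for $g=\frac12|y|^2$ this is $\frac12\|y^\beta(T)-w\|_{L^2}^2$ up to a constant. The mixed-integer problem is to minimize $J_w$ over the integer controls with finitely many switches. The relaxed problem is to minimize it over $\Bc$. We write $\Mc(w)$ for the set of relaxed minimizers.

\begin{hypothesis}\label{hyp:reg}
The speeds $\lambda_i$ are constant, nonzero and pairwise distinct, and $G$ is invertible. The functions $f_j$ and $g$ are $C^2$. The data $\bar y$ and $d$ are Lipschitz between finitely many break points. The solutions $y^\beta$ exist on $[0,T]$ and are bounded uniformly in $\beta\in\Bc$.
\end{hypothesis}

The last condition holds for small $T$, and for every $T$ if the $f_j$ are globally Lipschitz. We put $A=\sum_j\beta_jDf_j(y^\beta)$.

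An \emph{$i$-characteristic} is a maximal segment $x=\gamma(t)$ in $\Omega$ with $\dot\gamma=\lambda_i$. For a finite set $\Gamma$ of characteristics, the \emph{$i$-strips} are the components of $\Omega$ minus the $i$-characteristics in $\Gamma$. We call $\Gamma$ \emph{forward closed} if, whenever a member leaves $\Omega$ at a time $t<T$, all $n$ characteristics entering at time $t$ belong to $\Gamma$. \emph{Backward closed} is defined by reversing time.

Let $\Sigma$ be the smallest forward closed set containing all characteristics that issue from the lower corners of $\Omega$ and from the break points of the data. It carries the jumps of $y^\beta$ (Lemma~\ref{lem:state}). Let $\Sigma^*$ be the smallest backward closed set containing $\Sigma$ and the characteristics ending at the upper corners. Both sets are finite and independent of $\beta$.

Define the boundary defect of mode $j$ by
\[
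b_j^\beta(t)=f_j(y^\beta)^\inn(t)-Gf_j(y^\beta)^\out(t).
\]
We say that at time $t$ mode $j$ \emph{emits} the following point masses into component $i$:
\begin{equation}\label{eq:emit}
\begin{aligned}
&|\lambda_i|\,b^\beta_{j,i}(t)&&\text{at the inflow end},\\
&(\lambda_i-\dot\gamma)\,[f_{j,i}(y^\beta)]&&\text{at }x=\gamma(t),\text{ for }\gamma\in\Sigma\text{ with }\dot\gamma\ne\lambda_i.
\end{aligned}
\end{equation}
Here $[\,\cdot\,]$ is the right trace minus the left trace. We transport these masses to time $T$ by two rules. Along an $i$-characteristic a mass is multiplied by $\exp\int A_{ii}\,dt$. At the outflow end, a mass $c$ in component $i$ is replaced by the masses $G_{mi}|\lambda_m/\lambda_i|\,c$ at the inflow ends of the components $m=1,\dots,n$. The result is an $\RR^n$-valued measure on $[0,L]$,
\begin{equation}\label{eq:record}
\nu_j^\beta(t)=\sum_{\pi}c^\beta_{j,\pi}(t)\,e_{i_\pi}\delta_{x_\pi(t)},
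\end{equation}
with one term for each of finitely many broken rays $\pi$.

Consider a time interval in which no two of the lines in $\Sigma^*$ and the lateral sides meet. Each point emitting into component $i$ then stays in one $i$-strip of $\Sigma^*$. By backward closedness, the reflections of a strip again lie within single strips. So on this interval the set of rays is fixed, and each $x_\pi$ is a nonconstant affine function with values in $(0,L)$, independent of $\beta$. We merge rays with identical $(i_\pi,x_\pi)$ and subdivide at the remaining coincidences. This gives times
\[
0=\tau_0<\tau_1<\dots<\tau_K=T,
\]
independent of $\beta$, such that on each \emph{piece} $(\tau_\mu,\tau_{\mu+1})$ the points $(i_\pi,x_\pi(t))$ are pairwise distinct. By Lemma~\ref{lem:state} the weights are Lipschitz on each piece. Thus the weak one-sided limits $\nu_j^\beta(t\pm)$ exist.

\begin{hypothesis}[Visibility]\label{hyp:vis}
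For all $\beta\in\Bc$ and $j\ne k$, every one-sided limit of $\nu_j^\beta-\nu_k^\beta$ on $[0,T]$ is nonzero.
\end{hypothesis}

\begin{remark}\label{rem:boundary}
Suppose that $\bar y$ and $d$ are Lipschitz and $\bar y^\inn=G\bar y^\out+d(0)$, so that the states are continuous. Then Hypothesis~\ref{hyp:vis} holds if
\[
b_j^\beta(t)\ne b_k^\beta(t)\qquad\text{for all }\beta\in\Bc,\ t\in[0,T],\ j\neq k.
\]
In words, $f_j(y)-f_k(y)$ must violate the homogeneous boundary condition. Indeed, the transport of masses has a bounded inverse because $G$ is invertible. Hence $\sum_\pi|c^\beta_{j,\pi}-c^\beta_{k,\pi}|$ is bounded away from zero. Rays from the boundary have $\dot x_\pi=-\lambda_{i_\pi}$, so distinct ones do not merge in a one-sided limit. In Section~\ref{sec:example}, visibility comes from a jump instead.
\end{remark}

\section{A-priori Estimates on the Switching Functions}\label{sec:estimates}
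We assume Hypothesis~\ref{hyp:reg} from now on. Constants $C$ do not depend on the controls. Let $P$ be a bounded matrix function. Integration along characteristics and Gronwall's lemma, in time steps with at most one reflection, show that a solution of $z_t+\Lambda z_x=Pz+F$, $z^\inn=Gz^\out$, satisfies
\begin{equation}\label{eq:basic}
\|z\|_\infty\le C\Big(\|z(0)\|_\infty+\sup_{i,\gamma}\Big|\int_\gamma F_i\,dt\Big|\Big).
\end{equation}
Here $\gamma$ runs over segments of $i$-characteristics, and a null set of characteristics may be ignored. Since $G$ is invertible, the estimate also holds backward in time. It applies as well to the adjoint state $p=p^\beta[q]$, defined for $q\in\Rc$ by
\begin{equation}\label{eq:adjoint}
-p_t-\Lambda p_x=A^\top p,\qquad |\Lambda|p^\out=G^\top|\Lambda|p^\inn,\qquad p(T)=q.
\end{equation}

The propagation of jumps is classical \cite{RR}. We need a version that is uniform for coefficients that are only measurable in time. We call $z$ \emph{$(\Gamma,N)$-Lipschitz} if each $z_i$ is $N$-Lipschitz on every $i$-strip of $\Gamma$.

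\begin{lemma}\label{lem:lip}
Let $z$ be a bounded solution of $z_t+\Lambda z_x=F$, $z^\inn=Gz^\out+d$, where $|F|\le N$ and $z(0)$, $d$ are piecewise $N$-Lipschitz. Let $\Gamma$ be finite and forward closed, and let it contain all characteristics issuing from the lower corners and the break points of these data. Suppose that
\[
|F_i(t,x')-F_i(t,x)|\le C_0|z(t,x')-z(t,x)|+\int_x^{x'}h_i(t,s)\,ds
\]
whenever $\{t\}\times[x,x']$ does not meet $\Gamma$, where $h_i\ge0$ has integral at most $N$ along $i$-characteristics. Then $z$ is $(\Gamma,CN)$-Lipschitz, with $C$ independent of $N$.
\end{lemma}
\begin{proof}
Fix a small $\delta>0$. Let $D(t)$ be the supremum of $|z_i(s,x')-z_i(s,x)|$ over all $i$, all $s\le t$, and all segments $\{s\}\times[x,x']$ of length at most $\delta$ inside an $i$-strip.

Let $t_*\le s\le t_*+L/(2\max|\lambda_i|)$, and move such a segment backward along $i$-characteristics. As the speeds are distinct, it meets $\Gamma$ only for a total time $O(\delta)$. So the difference of $z_i$ at its ends changes by at most $CN\delta+C\int_{t_*}^sD$. After splitting the segment once, either both ends reach time $t_*$, or they reach the inflow end at times $t_*\le t_1<t_2\le t_1+C\delta$.

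In the second case, $d$ has no break and no member of $\Gamma$ leaves $\Omega$ between $t_1$ and $t_2$. Hence, up to $CN\delta$, each $z_m^\out(t_2)-z_m^\out(t_1)$ is a difference of $z_m(t_1,\cdot)$ over a segment of length $O(\delta)$ inside an $m$-strip. That segment can be moved to time $t_*$ without further reflection. In both cases
\[
D(t)\le C\Big(D(t_*)+N\delta+\int_{t_*}^tD\Big).
\]
Since $D(0)\le N\delta$, finitely many applications of Gronwall's lemma give $D(T)\le CN\delta$. This bounds $\partial_xz_i$ on the strips, and the equation bounds $\partial_tz_i$.
\end{proof}

Below, $C_q$ depends only on the break points, the supremum and the piecewise Lipschitz constant of $q$. The next lemma contains a uniform version of the estimate in \cite{H}, obtained by the same integration by parts.

\begin{lemma}\label{lem:state}
The state $y^\beta$ is $(\Sigma,C)$-Lipschitz. For piecewise Lipschitz $q$, the adjoint state is $(\Sigma_q,C_q)$-Lipschitz, where $\Sigma_q$ is the backward closure of $\Sigma^*$ and the characteristics ending at the break points of $q$. The weights $c^\beta_{j,\pi}$ are bounded and $C$-Lipschitz on each piece. Moreover,
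\[
\|y^\beta-y^{\tilde\beta}\|_\infty+\|c^\beta_{j,\pi}-c^{\tilde\beta}_{j,\pi}\|_\infty\le C\rho(\beta,\tilde\beta),\qquad
\|p^\beta[q]-p^{\tilde\beta}[q]\|_\infty\le C_q\,\rho(\beta,\tilde\beta).
\]
\end{lemma}
\begin{proof}
The first two claims follow from Lemma~\ref{lem:lip}, with time reversed for $p$. The masses \eqref{eq:emit} are therefore Lipschitz on each piece. Two $i$-characteristics at distance $\delta$ in one $i$-strip of $\Sigma^*$ are separated by $\Sigma$ only for a time $O(\delta)$, and $A$ is Lipschitz in $x$ off $\Sigma$. So the factors $\exp\int A_{ii}\,dt$ are Lipschitz functions of the starting point of the ray within a strip. This proves the third claim.

The difference $y^{\tilde\beta}-y^\beta$ solves a linear system with source $\sum_j(\tilde\beta_j-\beta_j)f_j(y^\beta)$. Along every characteristic not in $\Sigma$, the function $f_j(y^\beta)$ has variation at most $C$. Integration by parts bounds the integrals in \eqref{eq:basic} by $C\rho$. The same argument, applied to $Df_j(y^\beta)^\top p^\beta$ and to $\partial_if_{j,i}(y^\beta)$, gives the other two estimates.
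\end{proof}

In particular, $J_w$ is continuous on $\Bc$, and $\Mc(w)$ is nonempty and compact. The \emph{switching functions} are
\[
\Phi_j(t)=\int_0^Lp\cdot f_j(y)\,dx,\qquad j=1,\dots,M.
\]
For an $M\times M$ matrix $H$ we write $H(u,v)=\sum_{k,j}H_{kj}u_kv_j$.

\begin{lemma}\label{lem:H}
For $q\in\Rc$ there is an antisymmetric matrix $\Hc^\beta[q]$ of regulated functions on $(0,T)$, linear in $q$ and bounded by $C\|q\|_\infty$, with the following properties.
\begin{enumerate}
\item[(a)] $\Phi$ is Lipschitz, and a.e.\ we have $\dot\Phi\cdot v=\Hc^\beta[q](\beta,v)$ whenever $\sum_jv_j=0$.
\item[(b)] If $q$ is piecewise Lipschitz, then $\Hc^\beta[q]$ is piecewise $C_q$-Lipschitz, with break times determined by $\Sigma_q$. At all other times
\[
\big|\Hc^\beta[q]-\Hc^{\tilde\beta}[q]\big|(t)\le C_q\big(\|y^\beta(t)-y^{\tilde\beta}(t)\|_\infty+\|p^\beta(t)-p^{\tilde\beta}(t)\|_\infty\big).
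\]
\item[(c)] On each piece,
\begin{equation}\label{eq:split}
\Hc^\beta_{kj}[q](t)=\sum_\pi\big(c^\beta_{j,\pi}-c^\beta_{k,\pi}\big)(t)\,q_{i_\pi}(x_\pi(t))+\Kc^\beta_{kj}[q](t),
\end{equation}
where $\|\Kc^\beta[q]\|_\infty\le C\|q\|_{L^1}$. If $q$ is Lipschitz, then $\Kc^\beta[q]$ has Lipschitz constant at most $C\|q\|_{W^{1,1}}$ on the piece.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q$ be piecewise Lipschitz. Let $S_j(t)p$ be the pairing of $p(t,\cdot)$ with the masses \eqref{eq:emit}. With $\partial_x$ denoting the a.e.\ derivative, put
\begin{align*}
a_j&=S_jp+\sum_{i,m}(\lambda_i-\lambda_m)\int_0^Lp_i\,\partial_mf_{j,i}(y)\,\partial_xy_m\,dx,\\
\Hc_{kj}&=a_j-a_k+\int_0^Lp\cdot(Df_j\,f_k-Df_k\,f_j)(y)\,dx.
\end{align*}
This is bounded by $C\|q\|_\infty$, so it extends to $\Rc$ by density. It suffices to prove (a)--(c) for piecewise Lipschitz $q$.

(a) Off $\Sigma_q$, equations \eqref{eq:state} and \eqref{eq:adjoint} give
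\begin{multline*}
\sum_i(\partial_t+\lambda_i\partial_x)\big(p_if_{j,i}(y)\big)\\
=\sum_k\beta_k\,p\cdot(Df_j\,f_k-Df_k\,f_j)+\sum_{i,m}(\lambda_i-\lambda_m)p_i\,\partial_mf_{j,i}\,\partial_xy_m.
\end{multline*}
On integrating in $x$, a line $\gamma\in\Sigma_q$ contributes $\sum_i(\lambda_i-\dot\gamma)[p_if_{j,i}]$, and $p_i$ is continuous across $\gamma$ if $\lambda_i\neq\dot\gamma$. By the boundary condition in \eqref{eq:adjoint}, the ends contribute $|\Lambda|p^\inn\cdot b_j$. These terms add up to $S_jp$. Hence $\dot\Phi_j=\sum_k\beta_k(\Hc_{kj}+a_k)$, which proves (a).

(b) For Lipschitz functions on an interval, integration by parts gives
\begin{equation}\label{eq:bilinear}
\Big|\int uv'-\int\tilde u\tilde v'\Big|\le\|u-\tilde u\|_{L^1}\|\tilde v'\|_\infty+\big(2\|u\|_\infty+\|u'\|_{L^1}\big)\|v-\tilde v\|_\infty.
\end{equation}
We apply this to $u=p_i\partial_mf_{j,i}(y)$ and $v=y_m$ between consecutive lines of $\Sigma_q$. We compare either two controls at one time, or two nearby times $t,t'$ between which no lines meet each other or the sides. In the latter case the moving end points add $C\|u\|_\infty|t-t'|$. All other terms are covered directly by Lemma~\ref{lem:state}.

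(c) Let $p^0$ solve \eqref{eq:adjoint} with $A$ replaced by its diagonal part. This problem is dual to the transport of masses, so $S_j(t)p^0=\langle\nu_j^\beta(t),q\rangle$. Thus $\Kc_{kj}$ consists of $(S_j-S_k)(p-p^0)$ and the integrals over $(0,L)$.

On an $m$-strip of $\Sigma^*$, the function $p^0_m$ is a finite sum of terms. Each term is a uniformly bounded and Lipschitz weight times a component of $q$, evaluated at a nonconstant affine function of $x-\lambda_mt$. Therefore, along horizontal lines and along $i$-characteristics with $i\ne m$,
\[
\int|p_m^0|\le C\|q\|_{L^1},\qquad\text{and}\qquad\int|\partial_xp_m^0|\le C\|q\|_{W^{1,1}}\ \text{ if $q$ is Lipschitz}.
\]
Now $p-p^0$ solves \eqref{eq:adjoint} with zero terminal value and the additional source $\sum_{m\ne i}A_{mi}p^0_m$ in row $i$. By \eqref{eq:basic}, $\|p-p^0\|_\infty\le C\|q\|_{L^1}$. Hence also $\|p(t)\|_{L^1}\le C\|q\|_{L^1}$, and the first bound on $\Kc$ follows.

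For Lipschitz $q$, Lemma~\ref{lem:lip} with $h_i=C\|q\|_\infty+C\sum_{m\ne i}|\partial_xp_m^0|$ shows that $p-p^0$ is $(\Sigma^*,C\|q\|_{W^{1,1}})$-Lipschitz. This controls $(S_j-S_k)(p-p^0)$. It also gives
\[
\|p(t)\|_\infty+\|\partial_xp(t)\|_{L^1}+\|\partial_tp(t)\|_{L^1}\le C\|q\|_{W^{1,1}}
\]
for the a.e.\ derivatives. The integrals are then estimated by \eqref{eq:bilinear}, as in (b).
\end{proof}

For the cost $J_w$ we take $q=\nabla g(y^\beta(T))-w$ and write $H^{\beta,w}=\Hc^\beta[q]$. If $w$ is piecewise Lipschitz, then by Lemmas~\ref{lem:state} and~\ref{lem:H}
\begin{equation}\label{eq:HLip}
H^{\beta,w}\text{ is piecewise $C_w$-Lipschitz},\qquad\|H^{\beta,w}-H^{\tilde\beta,w}\|_\infty\le C_w\,\rho(\beta,\tilde\beta),
\end{equation}
with break times independent of $\beta$. By uniform approximation, $(\beta,w)\mapsto H^{\beta,w}$ is continuous from $\Bc\times\Rc$ to $L^\infty$.

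The usual adjoint calculation shows that the derivative of $J_w$ at $\beta$ in the direction $\tilde\beta-\beta$ is $\int_0^T\Phi\cdot(\tilde\beta-\beta)\,dt$. Put $B(t)=\int_0^t(\tilde\beta-\beta)$ and $\beta^s=\beta+s(\tilde\beta-\beta)$. If $B(T)=0$, integration by parts and Lemma~\ref{lem:H}(a) yield
\begin{equation}\label{eq:increment}
J_w(\tilde\beta)-J_w(\beta)=\int_0^1\!\int_0^TH^{\beta^s,w}(B,\beta^s)\,dt\,ds.
\end{equation}

\section{Generic Exactness of the Relaxation}\label{sec:generic}
For $\beta\in\Mc(w)$ we write $H=H^{\beta,w}$ and $E_j=\Phi_j-\min_k\Phi_k\ge0$. Then
\begin{equation}\label{eq:PMP}
\beta_jE_j=0,\qquad\dot E_j=\sum_k\beta_kH_{kj}\qquad\text{a.e.}
\end{equation}
The first identity is the first order optimality condition. It implies $\beta\cdot\dot E=0$ a.e., because $\dot E_k=0$ a.e.\ on $\{E_k=0\}$. Hence $\dot E_j=\dot\Phi\cdot(e_j-\beta)=H(\beta,e_j)$, which is the second identity.

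We need two conditions of second order. The first comes from reordering the modes.

\begin{lemma}\label{lem:reorder}
Let $w\in\Rc$ and $\beta\in\Mc(w)$.
\begin{enumerate}
\item[(a)] $H_{jk}\beta_j\beta_k=0$ a.e., for all $j,k$.
\item[(b)] If $H_{jk}(t_0+)\ne0$ for all $j\ne k$, then $\beta$ equals a single $e_l$ on a right neighborhood of $t_0$. The same holds on the left.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $H^0=H(t_0+)$ and $X(s)=\int_{t_0}^{t_0+s}\beta$. Near $t_0$, only modes with $E_j(t_0)=0$ are used. For these, \eqref{eq:PMP} gives $E_j(t_0+s)=H^0(X(s),e_j)+o(s)$. Since $\beta\cdot E=0$, we obtain $\int_0^rH^0(X,\dot X)\,ds=o(r^2)$.

On $(t_0,t_0+r)$, replace $\beta$ by the control $\tilde\beta$ that runs each mode $j$ once, for the time $X_j(r)$, in some order $\prec$. Let $\tilde X$ be its primitive. By \eqref{eq:increment} and the continuity of $H$ in the control,
\begin{align*}
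0\le J_w(\tilde\beta)-J_w(\beta)&=\tfrac12\int_0^rH^0(\tilde X-X,\dot X+\dot{\tilde X})\,ds+o(r^2)\\
&=\tfrac12\sum_{j\prec k}H^0_{jk}X_j(r)X_k(r)+o(r^2).
\end{align*}
The mixed terms drop out because they are the derivative of $H^0(\tilde X,X)$, which vanishes at both ends. Reversing the order changes the sign of the sum, so the sum is $o(r^2)$ for every order. Exchanging two adjacent modes now gives
\[
H^0_{jk}X_j(r)X_k(r)=o(r^2)\qquad\text{for all }j,k.
\]
At Lebesgue points of $\beta$ this proves (a).

In case (b), it shows that $X(r)/r$ approaches the set of unit vectors. By continuity in $r$, it converges to one of them, say $e_l$. For $j\ne l$ we then have $E_j(t_0+s)=E_j(t_0)+sH^0_{lj}+o(s)$, which is nonzero for small $s>0$. So $\beta_j=0$ there. The argument on the left is the same with $-H$ in place of $H$.
\end{proof}

The second condition comes from changing the durations of the modes. It needs more regularity of $w$, but it also applies to modes that are used very sparsely. We call mode $j$ \emph{active before $t_0$} if $\int_{t_0-r}^{t_0}\beta_j>0$ for all small $r>0$.

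\begin{lemma}\label{lem:stretch}
Let $w$ be piecewise Lipschitz and $\beta\in\Mc(w)$. If $j\neq k$ are both active before $t_0$, then $H_{jk}(t_0-)=0$.
\end{lemma}
\begin{proof}
Take $r>0$ so small that $(t_0-r,t_0)$ contains no break time from \eqref{eq:HLip}. Inside it, choose four consecutive intervals on which $\beta_j,\beta_k,\beta_j,\beta_k$, respectively, have positive integrals. Let $W\colon[0,T]\to\RR^M$ vanish outside these intervals and run through the rectangle
\[
0\to e_j\to e_j\pm e_k\to\pm e_k\to0,
\]
with $\dot W$ a constant multiple of $\beta_je_j$ or $\beta_ke_k$ on each interval. Then $|W|\le2$ and $\|\dot W\|_{L^1}=4$.

For small $|\theta|$, the vector $\beta+\theta\dot W$ is nonnegative, and $\varphi_\theta(s)=s+\theta\sum_lW_l(s)$ is an increasing bi-Lipschitz map of $[0,T]$ onto itself. Define a Lipschitz function $Y$ by
\[
Y(\theta,\varphi_\theta(s))=\int_0^s\beta+\theta W(s).
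\]
Then $\beta_\theta=\partial_tY(\theta,\cdot)$ belongs to $\Bc$, and $\rho(\beta_\theta,\beta_{\theta'})\le C|\theta-\theta'|$ with $C$ independent of $r$. At $t=\varphi_\theta(s)$ we have, almost everywhere,
\[
\beta_\theta\,\dot\varphi_\theta=\beta+\theta\dot W,\qquad\partial_\theta Y=W-\beta_\theta\sum_lW_l.
\]
The function $\theta\mapsto J_w(\beta_\theta)$ is Lipschitz. For a.e.\ $\theta$, the difference quotients of $Y$ in $\theta$ converge in $L^1(0,T)$, while the controls converge weakly-$*$. So \eqref{eq:increment}, antisymmetry and \eqref{eq:HLip} give
\begin{align*}
\frac{d}{d\theta}J_w(\beta_\theta)&=\int H^{\beta_\theta,w}(\partial_\theta Y,\beta_\theta)\,dt
=\int H^{\beta_\theta,w}(\varphi_\theta(s))\,(W,\beta+\theta\dot W)\,ds\\
&=\int H(W,\beta)\,ds+\theta\int H(W,\dot W)\,ds+O(r|\theta|+\theta^2),
\end{align*}
with constants independent of $r$. Since $\theta=0$ is a minimum, the first integral in the last line vanishes and the second is at least $-Cr$. The second integral equals $\pm2H_{jk}(t_0-)+O(r)$. Both signs are available, and $r\to0$ proves the claim.
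\end{proof}

\begin{lemma}\label{lem:back}
Let $\beta,\tilde\beta\in\Mc(w)$ have the same terminal state and agree on $(t_0,T)$.
\begin{enumerate}
\item[(a)] $E$, $H$ and the weights $c_{j,\pi}$ are the same for both controls on $(t_0,T)$, and so are their one-sided limits at $t_0$ from both sides.
\item[(b)] Suppose that $\beta=e_k$ and $\tilde\beta=e_l$ on a left neighborhood of $t_0$, with $k\ne l$. Then $H_{kl}$ and $\tilde H_{kl}$ cannot have one and the same strict sign on a left neighborhood of $t_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:basic} backward in time, the states differ at time $t$ by at most $C(t_0-t)_+$. The same then holds for the weights and, for fixed $q$, for the adjoint states. Thus (a) follows from Lemma~\ref{lem:H}(b), after approximating the common $q$ uniformly by piecewise Lipschitz functions.

In (b), we have $E_k(t_0)=E_l(t_0)=0$ for both controls, by (a). For $t<t_0$ close to $t_0$, \eqref{eq:PMP} gives
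\[
0\le E_l(t)=-\int_t^{t_0}H_{kl},\qquad0\le\tilde E_k(t)=\int_t^{t_0}\tilde H_{kl}.\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume Hypotheses~\ref{hyp:reg} and~\ref{hyp:vis}. There is an open and dense set $\Oc\subset\Rc$ such that, for each $w\in\Oc$, every minimizer of the relaxed problem is an integer control with finitely many switches. In particular, for $w\in\Oc$ the mixed-integer problem has a solution, and both problems have the same solutions. For $w$ in a residual subset of $\Oc$ the solution is unique.
\end{theorem}
\begin{proof}
Call $w$ \emph{regular} on an interval $I$ if $\operatorname{ess\,inf}_I|H^{\beta,w}_{jk}|>0$ for all $\beta\in\Mc(w)$ and all $j\ne k$. Let $\Oc$ be the set of targets that are regular on $(0,T)$. By Lemma~\ref{lem:reorder}(b) and compactness of $[0,T]$, their minimizers are integer controls with finitely many switches. We show that $\Oc$ is open and dense.

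\smallskip
\emph{Step 1: Stability.} The terminal states form a compact subset of $L^2$. So if $w_N\to w$ weakly in $L^2$, then $J_{w_N}\to J_w$ uniformly on $\Bc$. Consequently,
\begin{equation}\label{eq:usc}
\text{every neighborhood of $\Mc(w)$ contains $\Mc(w_N)$ for large $N$.}
\end{equation}
Together with the continuity of $H$ and the compactness of $\Mc(w)$, this shows that regularity on $I$ is an open condition in $\Rc$. So is the condition that $H^{\beta,w}_{jk}(\tau+)\ne0$ for all $\beta\in\Mc(w)$, for given $\tau,j,k$. If the latter holds for all $j\ne k$, then by compactness $w$ is regular on some interval $(\tau,\tau+r)$. The same is true on the left.

\smallskip
\emph{Step 2: A common terminal state.} Let $\Uc$ be the set of targets whose minimizers all have the same terminal state. By \eqref{eq:usc}, the diameter of the set of optimal terminal states is upper semicontinuous in $w$. So $\Uc$ is a $G_\delta$ set.

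Fix $w$. The function $\psi\mapsto\min J_{w+\psi}$ is concave and continuous on $C^1([0,L];\RR^n)$, and $-y^\beta(T)$ is a supergradient for each $\beta\in\Mc(w+\psi)$. By Mazur's theorem \cite{P}, a continuous concave function on a separable Banach space is G\^ateaux differentiable on a dense set. Hence $w+\psi\in\Uc$ for some $\psi$ of arbitrarily small $C^1$ norm. In particular, $\Uc$ is residual.

If $w\in\Uc$ is regular on $(t_1,T)$, then its minimizers agree on $(t_1,T)$. Indeed, let $t_0$ be the least time such that two given minimizers agree on $(t_0,T)$. If $t_0>t_1$, each uses a single mode just before $t_0$, by Lemma~\ref{lem:reorder}(b). By Lemma~\ref{lem:back} the two modes are equal, a contradiction. This proves uniqueness on $\Oc\cap\Uc$.

\smallskip
\emph{Step 3: Advancing inside a piece.} Let $Q$ be a compact interval in a piece. We claim that there is $\ell>0$, independent of the target, with the following property. If $I=(t_2,t_1)\subset Q$ has length at most $\ell$, then every target that is regular on $(t_1,T)$ is a limit of targets that are regular on $(t_2,T)$.

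Write $c_j^\beta=(c^\beta_{j,\pi})_\pi$. By Hypothesis~\ref{hyp:vis}, the vectors $c_1^\beta(t),\dots,c_M^\beta(t)$ are pairwise distinct for $t\in Q$. By compactness of $\Bc\times Q$ there is $\gamma>0$ such that for each $(\beta,t)\in\Bc\times Q$ some unit vector $s$ satisfies
\begin{equation}\label{eq:separate}
|s\cdot(c_j^\beta-c_k^\beta)(t)|\ge3\gamma\qquad\text{for all }j\ne k.
\end{equation}
Take $\ell\le1$ so small that the sets $\{i_\pi\}\times x_\pi(\bar I)$ are pairwise disjoint for all such $I$. For a unit vector $s$ and a regulated function $\omega$ on $I$, define $\psi=\psi[\omega]\in\Rc$ by
\[
\psi_{i_\pi}(x_\pi(t))=-s_\pi\,\omega(t)\qquad(t\in I),
\]
and by zero elsewhere. Put $\chi^\beta_{kj}=s\cdot(c_j^\beta-c_k^\beta)$. By \eqref{eq:split}, for every $\beta$ and $w$,
\begin{equation}\label{eq:dither}
H^{\beta,w+\psi}_{kj}=H^{\beta,w}_{kj}+\chi^\beta_{kj}\,\omega-\Kc^\beta_{kj}[\psi]\qquad\text{on }I.
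\end{equation}
The last term is bounded by $C\ell\|\omega\|_\infty$. If $\omega$ is Lipschitz and vanishes at the ends of $I$, this term has Lipschitz constant at most $C\ell\|\dot\omega\|_\infty$. We decrease $\ell$ until $C\ell M^2\le\gamma/4$ and every $\chi^\beta_{kj}$ oscillates by at most $\gamma/2$ on $I$. This fixes $\ell$.

Let $w$ be regular on $(t_1,T)$. All perturbations below are arbitrarily small in $\Rc$, so they preserve this property. By Step~2 we may assume that $w$ is piecewise Lipschitz and lies in $\Uc$. Its minimizers then agree on $(t_1,T)$, and by Lemma~\ref{lem:back}(a) they have the same vectors $c_j(t_1)$. Choose $s$ as in \eqref{eq:separate} for these vectors. There is a neighborhood $\mathcal N$ of $\Mc(w)$ such that, for $\beta\in\mathcal N$ and $j\ne k$,
\begin{equation}\label{eq:sign}
|\chi^\beta_{kj}|\ge2\gamma,\qquad\operatorname{sign}\chi^\beta_{kj}=\operatorname{sign}\big(s\cdot c_j(t_1)-s\cdot c_k(t_1)\big)\qquad\text{on }I.
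\end{equation}

\emph{The triangular wave.} Fix $S\ge(C_w+2)/\gamma$, with $C_w$ from \eqref{eq:HLip}. Let $\omega$ be continuous and piecewise affine, with slopes $\pm S$, zero at the ends of $I$, and of very small amplitude. By Step~2, choose $\psi'$ very small in $C^1$ such that $w'=w+\psi[\omega]+\psi'\in\Uc$. We may assume $\Mc(w')\subset\mathcal N$.

Differentiate \eqref{eq:dither}. The term $\dot\chi^\beta_{kj}\omega$ and the derivative of $\Hc^\beta[\psi']$ may each be assumed to be at most $1$. So $H=H^{\beta,w'}$ is piecewise Lipschitz and
\[
|\dot H_{kj}-\chi^\beta_{kj}\dot\omega|\le C_w+2+\gamma S/4<2\gamma S.
\]
For every $\beta\in\Mc(w')$ and $j\neq k$ it follows that
\begin{equation}\label{eq:steep}
\operatorname{sign}\dot H_{kj}=\operatorname{sign}(\chi^\beta_{kj}\dot\omega)\ne0\qquad\text{a.e.\ on }I.
\end{equation}

Let $t_0\in(t_2,t_1]$, and let $\mathcal I$ be the set of modes that are active before $t_0$. Just before $t_0$, only these modes are used and $\dot\omega$ is constant. Suppose that $\mathcal I$ has more than one element. By Lemma~\ref{lem:stretch}, $H_{kj}(t_0-)=0$ for $j,k\in\mathcal I$. By \eqref{eq:steep}, $H_{kj}$ therefore has the sign of $-\chi^\beta_{kj}\dot\omega$ just before $t_0$. Let $j\in\mathcal I$ minimize $\dot\omega\,s\cdot c_j(t_1)$. By \eqref{eq:sign}, $H_{kj}>0$ there for all other $k\in\mathcal I$. Since $E_j(t_0)=0$, we get from \eqref{eq:PMP}
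\[
E_j(t)=-\int_t^{t_0}\sum_{k\in\mathcal I\setminus\{j\}}\beta_kH_{kj}<0,
\]
which is impossible. Thus every minimizer uses a single mode just before $t_0$.

Suppose now that two minimizers for $w'$ agree on $(t_0,T)$. For $k\ne l$ they have the same limit $H_{kl}(t_0-)$. If it is nonzero, their functions $H_{kl}$ have the same strict sign just before $t_0$. If it is zero, the same is true by \eqref{eq:sign} and \eqref{eq:steep}. By Lemma~\ref{lem:back}(b), the two minimizers agree just before $t_0$ as well. As in Step~2, we conclude that all minimizers for $w'$ agree on $(t_2,T)$. By Lemma~\ref{lem:back}(a), the functions $H'=H^{\beta,w'}$ and $\chi=\chi^\beta$ on $I$ do not depend on $\beta\in\Mc(w')$.

\emph{The square wave.} Let $\eps>0$ be small. There is a step function $R$ on $I$ with values in $\{\eps,2\eps,\dots,M^2\eps\}$ such that
\begin{equation}\label{eq:gap}
\big|\,|H'_{kj}|-|\chi_{kj}|R\,\big|\ge\gamma\eps/2\qquad\text{a.e.\ on $I$, for all }j\ne k.
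\end{equation}
To see this, fix a point of $\bar I$ and a side. The possible values of $|\chi_{kj}|R$ are at least $2\gamma\eps$ apart. So for each pair $(k,j)$, at most one value of $R$ makes the one-sided limit of the left side smaller than $\gamma\eps$. There are fewer than $M^2$ pairs. Hence some value satisfies \eqref{eq:gap} on a one-sided neighborhood, and compactness yields $R$.

Put $\omega_N=R\operatorname{sign}\sin(Nt)$ and $w_N=w'+\psi[\omega_N]$. Then $\|w_N-w'\|_\infty\le M^2\eps$, and $w_N\to w'$ weakly in $L^2$. By \eqref{eq:usc}, we have $H^{\beta,w'}\to H'$ and $\chi^\beta\to\chi$ in $L^\infty(I)$, uniformly for $\beta\in\Mc(w_N)$. For these $\beta$, \eqref{eq:dither} and \eqref{eq:gap} give
\[
|H^{\beta,w_N}_{kj}|\ge\gamma\eps/2-C\ell M^2\eps-o(1)\ge\gamma\eps/4-o(1)\qquad\text{a.e.\ on }I.
\]
So $w_N$ is regular on $I$ for large $N$. This proves the claim.

\smallskip
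\emph{Step 4: Passing a time $\tau=\tau_\mu$.} Suppose that the targets $w\in\Uc$ whose minimizers agree on $(\tau,T)$ are dense. We claim that the targets that are regular on some neighborhood of $\tau$ in $[0,T]$ are dense. By Step~1, and because finite intersections of open dense sets are dense, it suffices to treat one pair $j\ne k$ and one side, say the right.

Take such a target $w$. By Lemma~\ref{lem:back}(a), the number $H_{kj}(\tau+)$ and the measure $(\nu_j-\nu_k)(\tau+)$ are the same for all its minimizers. By Hypothesis~\ref{hyp:vis}, this measure has a mass $c\ne0$ at some point $x_0$ in some component $i$. Choose a small $\eps$ with $H_{kj}(\tau+)\ne\eps c$, and put
\[
w_\delta=w+\eps\,e_i\mathbf 1_{\{|x-x_0|<\delta\}}.
\]
Then $w_\delta\to w$ in $L^2$ as $\delta\to0$. By \eqref{eq:usc} and Lemma~\ref{lem:H}(c),
\[
H^{\beta,w_\delta}_{kj}(\tau+)\to H_{kj}(\tau+)-\eps c\ne0,
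\]
uniformly for $\beta\in\Mc(w_\delta)$. This proves the claim.

\smallskip
\emph{Step 5: Induction.} Let $\Oc_\mu$ be the open set of targets that are regular on $(\tau_\mu-r,T)\cap(0,T)$ for some $r>0$. By Steps~2 and~4, $\Oc_K$ is dense.

Suppose that $\Oc_{\mu+1}$ is dense. For each $t\in(\tau_\mu,\tau_{\mu+1})$, finitely many applications of Step~3 show that the targets regular on $(t,T)$ form a dense open set. By Baire's theorem and Step~2, the assumption of Step~4 holds at $\tau_\mu$. So every nonempty open set contains a ball of targets that are regular within some distance $r>0$ of $\tau_\mu$. This ball contains a target that is also regular on $(\tau_\mu+r/2,T)$. Hence $\Oc_\mu$ is dense. Finally, $\Oc_0=\Oc$.
\end{proof}

\begin{remark}
If the sources depend affinely on an ordinary control with values in a polytope, one can regard each pair of a mode and a vertex as a new mode. If the enlarged system satisfies the hypotheses, Theorem~\ref{thm:main} yields optimal controls in which both parts are piecewise constant.
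\end{remark}

An open dense set need not be large in measure, and the perturbations used above are discontinuous. The next result shows that integrality also holds with probability one under continuous noise. It makes no claim about the number of switches.

\begin{theorem}\label{thm:noise}
Assume Hypotheses~\ref{hyp:reg} and~\ref{hyp:vis}, and let $\zeta$ be a standard Brownian motion on $[0,L]$ with values in $\RR^n$. Almost surely, for all $w_0\in BV(0,L;\RR^n)$ and all $\sigma>0$, every $\beta\in\Mc(w_0+\sigma\zeta)$ is an integer control.
\end{theorem}
\begin{proof}
It suffices to work on a compact interval $Q$ in a piece, since countably many of these cover almost all of $[0,T]$. Let $h\to0$ through the numbers $2^{-N}L$, and put
\[
\Delta_hu=u(\cdot+h)-u,\qquad Z_h^\pi=h^{-1/2}\Delta_h(\zeta_{i_\pi}\circ x_\pi).
\]
For small $h$ and $t\in Q$, the $Z_h^\pi(t)$ are independent centered Gaussians with variances $|\dot x_\pi|$. The families at $t$ and $t'$ are independent unless $t'$ lies in a set of measure $O(h)$. So the integral of a fixed polynomial in the $Z_h^\pi$ over an interval has variance $O(h)$. By the Borel--Cantelli lemma, applied to rational intervals, almost surely
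\begin{equation}\label{eq:qv}
Z_h^\pi\text{ is bounded in }L^4(Q),\qquad Z_h^\pi Z_h^{\pi'}\rightharpoonup\delta_{\pi\pi'}|\dot x_\pi|\quad\text{in }L^2(Q).
\end{equation}
The same argument, applied to squared $L^2$ norms, shows that the affine interpolant $\zeta^h$ on the grid of size $h$ almost surely satisfies
\[
\|\zeta-\zeta^h\|_{L^2}+h\|\zeta^h\|_{W^{1,1}}=O(h^{1/2}).
\]
Fix a path with these properties, a control $\beta\in\Bc$, and $j\ne k$.

The operator $\Kc=\Kc^\beta_{kj}$ is bounded from $L^1$ to $L^\infty$, so it has a bounded kernel $\mathsf k(t,x)$. For a power $R$ of two, split $\zeta=\zeta^{Rh}+(\zeta-\zeta^{Rh})$. Lemma~\ref{lem:H}(c) gives
\[
h^{-1/2}\|\Delta_h\Kc[\zeta]\|_{L^2(Q)}\le CR^{-1/2}+CR^{1/2}\|\Delta_h\mathsf k\|_{L^2(Q\times(0,L))}.
\]
Letting $h\to0$ and then $R\to\infty$, we see that the left side tends to zero.

For $w=w_0+\sigma\zeta$ we have $H_{kj}=\Hc_{kj}[q_0]-\sigma\Hc_{kj}[\zeta]$, where $q_0=\nabla g(y(T))-w_0\in BV$. By Lemma~\ref{lem:H}(c) and mollification, $\Kc[q_0]$ is Lipschitz, so $\Hc_{kj}[q_0]\in BV(Q)$. Suppose that $H_{kj}=0$ on a set $V\subset Q$ of positive measure. A $BV$ function is Lipschitz on sets of almost full measure, so after shrinking $V$ we may assume that $\Hc_{kj}[q_0]$ is Lipschitz on $V$.

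Put $c_\pi=c_{j,\pi}^\beta-c_{k,\pi}^\beta$. Taking differences in \eqref{eq:split}, we find that the $L^2$ norm of $\sum_\pi c_\pi Z^\pi_h$ over $V\cap(V-h)$ tends to zero. Since $|V\setminus(V-h)|\to0$, the $L^4$ bound gives the same over $V$. But by \eqref{eq:qv} and Hypothesis~\ref{hyp:vis},
\[
\int_V\Big|\sum_\pi c_\pi Z_h^\pi\Big|^2dt\to\int_V\sum_\pi c_\pi^2|\dot x_\pi|\,dt>0.
\]
Hence $H_{kj}\ne0$ a.e., and Lemma~\ref{lem:reorder}(a) completes the proof.
\end{proof}

Neither visibility nor the choice of norm in Theorem~\ref{thm:main} can be dispensed with.

\begin{proposition}\label{prop:sharp}
Let $L=T=1$, $\bar y=0$, $d=0$, $M=2$ and $g=\frac12|y|^2$.
\begin{enumerate}
\item[(a)] There is a system satisfying Hypothesis~\ref{hyp:reg} such that, for a nonempty open set of targets in $\Rc$, no relaxed minimizer is an integer control.
\item[(b)] There is a system satisfying both hypotheses such that, for all targets in a ball of $BV$, no relaxed minimizer is an integer control with finitely many switches.
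\end{enumerate}
\end{proposition}
\begin{proof}
(a) Take $n=2$, $G=I$ and $f_{1,2}=(\pm1,y_1^2)$. The state does not depend on $x$, so the system is an ODE. Up to a constant, the cost is $\frac12|y(1)-\bar w|^2$, where $\bar w$ is the mean of $w$. Let $|\bar w_1|<\frac12$ and $\bar w_2<0$. For given $y_1(1)=a$, the cost is smallest exactly when $\int y_1^2\,dt$ is. This forces $y_1=0$, hence $\beta=(\frac12,\frac12)$, on $(0,1-|a|)$. Finally, $|a|=1$ costs more than $a=0$.

(b) Take $n=1$, $\lambda_1=1$, $G=-1$ and $f_{1,2}=\pm\frac12$. Then $b_1-b_2=2$, so Remark~\ref{rem:boundary} applies. The terminal state $Y$ satisfies $Y'(x)=(\beta_1-\beta_2)(1-x)$. With
\[
\Psi(x)=\int_x^1(Y-w)-\int_0^x(Y-w),
\]
optimality requires $Y'=-\operatorname{sign}\Psi$ where $\Psi\ne0$. Let $\|w\|_\infty<\frac1{100}$ and $\operatorname{TV}(w)<\frac12$, and suppose that a minimizer is an integer control with finitely many switches.

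Let $(a,b)$ be an arc between two switches on which $Y'=1$. Then $\Psi\le0$ on it and $\Psi(a)=\Psi(b)=0$. Since $\Psi'=2(w-Y)$, we get $w(b-)-w(a+)\ge b-a$. Arcs with $Y'=-1$ are symmetric. So the arcs between switches have total length less than $\frac12$, and the first or the last arc has length at least $\frac14$. Hence $\|Y\|_{L^2}^2\ge1/768$. On the other hand, comparison with the admissible state $0$ gives $\|Y\|_{L^2}\le2\|w\|_\infty<1/50$, a contradiction.
\end{proof}

\section{Application to Flux Switching Control}\label{sec:example}
The example in \cite{H} switches the sign of the flux in Burgers' equation by means of the Jin--Xin model
\begin{equation}\label{eq:JX}
\eta_t+\xi_x=0,\qquad\xi_t+a^2\eta_x=\kappa^{-1}\big(\tfrac12u(t)\eta^2-\xi\big),\qquad u=\beta_1-\beta_2.
\end{equation}
The boundary conditions are periodic, and the initial data are $\eta(0)=\eta_0$ and $\xi(0)=0$. The test problem there has $a=5$ and $\eta_0=2\cdot\mathbf 1_{(L/4,3L/4)}$.

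\begin{proposition}\label{prop:JX}
Let $\kappa,T>0$. Let $\eta_0$ be piecewise Lipschitz, with $0\le\eta_0\le a$ and at least one jump. Then \eqref{eq:JX} satisfies Hypotheses~\ref{hyp:reg} and~\ref{hyp:vis}, and the following statements hold.
\begin{enumerate}
\item[(a)] For an open and dense set of regulated pairs $(\bar\eta,\bar\xi)$, every relaxed minimizer of
\[
\tfrac12\|\eta(T)-\bar\eta\|_{L^2}^2-\int_0^L\bar\xi\,\xi(T)\,dx
\]
is an integer control with finitely many switches. The same holds for the cost $\frac12\|\eta(T)-\bar\eta\|_{L^2}^2+\frac12\|\xi(T)-\bar\xi\|_{L^2}^2$.
\item[(b)] Let $\bar\eta$ be a $BV$ function plus a positive multiple of a scalar Brownian motion. Almost surely, every relaxed minimizer of the cost $\frac12\|\eta(T)-\bar\eta\|_{L^2}^2$ of \cite{H} is an integer control.
\end{enumerate}
\end{proposition}
\begin{proof}
In the variables $y_\pm=\frac12(\eta\pm\xi/a)$ we have $G=I$ and
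\[
\partial_ty_\pm\pm a\,\partial_xy_\pm=\pm\frac1{2a\kappa}\big(\tfrac12u\eta^2-\xi\big).
\]
Continue $\frac12\eta^2$ affinely outside $[-a,a]$. The source is then globally Lipschitz, and its off-diagonal derivatives are nonnegative, so the comparison principle holds. Compare with zero and with the spatially constant solution starting from $(\eta,\xi)=(a,0)$, for which $\eta\equiv a$. This gives $y_\pm\ge0$ and $\eta=y_++y_-\le a$. So the continuation is never used, and Hypothesis~\ref{hyp:reg} holds.

The boundary defects vanish by periodicity. Let $\eta_0$ jump at $x_0$. Along $x=x_0+at$ modulo $L$, the jump of $y_+$ solves a linear homogeneous ODE with a coefficient in $[-1/\kappa,0]$. Except at finitely many crossing times, $y_-$ is continuous across this line. Since $\eta\ge0$, it follows that
\[
|[\eta^2]|\ge[\eta]^2\ge\tfrac14[\eta_0]^2e^{-2T/\kappa}.
\]
By \eqref{eq:emit}, the masses that the two modes emit there into $y_-$ differ by $[\eta^2]/\kappa$. They arrive at $x_0+2at-aT$ modulo $L$, multiplied by a factor of at least $e^{-T/\kappa}$. All other nonzero masses in $y_-$ stem from other jumps of the periodic extension of $\eta_0$, and they keep a fixed positive distance from this one. This proves Hypothesis~\ref{hyp:vis}. Both costs in (a) have the form \eqref{eq:cost} up to a constant, so (a) follows from Theorem~\ref{thm:main}.

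In (b), both components of $w$ contain the same Brownian motion. The rays carrying mass end at the points $x_0\pm(2at-aT)$ modulo $L$, where $x_0$ runs over the jumps. These points are pairwise distinct except at finitely many times. If $Q$ avoids those times, \eqref{eq:qv} still holds for these rays, and the proof of Theorem~\ref{thm:noise} applies.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
For hyperbolic systems with visible modes and generic regulated targets, the relaxed problem itself yields an optimal schedule with finitely many switches. No rounding, switching cost or dwell time constraint is needed.

The results do not decide whether a given target, such as the one computed in \cite{H}, belongs to the generic set, and they are not uniform as $\kappa\to0$ in \eqref{eq:JX}. We also leave open whether finite switching is generic among continuous targets, and whether Theorem~\ref{thm:main} extends to variable speeds.

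\end{document}
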